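# The Exact Worst-case Complexity of Coordinate Descent for L2-loss Linear Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang, Hsieh and Lin (2008) train L2-loss linear support vector machines (SVM) by coordinate descent, using one Newton step and a line search per coordinate. They bound the number of iterations by $O(nC^3P^6(\#\text{nz})^3\log(1/\varepsilon))$. We show that the worst case of their unmodified algorithm is $\Theta(C^2P^4(\#\text{nz})^2\log(1/\varepsilon))$ once $CP^2(\#\text{nz})$ is large. The lower bound needs only seven features and starts from the zero vector. The method can therefore be quadratically slow in the condition number even in fixed dimension, unlike coordinate descent with the usual fixed step sizes. The dependence on $C$ becomes linear if an Armijo test is used in the line search. We prove that it also becomes linear with the original test if the coordinates are sampled independently.

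**Keywords:** linear support vector machines, coordinate descent, line search, iteration complexity, lower bounds

## 1. Introduction

For training data $(\mathbf x_j,y_j)\in R^n\times\{-1,+1\}$, $j=1,\dots,l$, and a penalty parameter $C>0$, L2-loss linear SVM minimizes

$$f(\mathbf w)=\frac12\|\mathbf w\|^2+C\sum_{j=1}^l b_j(\mathbf w)_+^2,\qquad b_j(\mathbf w)=1-y_j\mathbf w^T\mathbf x_j, \tag{1}$$

where $r_+=\max(r,0)$. This function is differentiable, piecewise quadratic and 1-strongly convex. We write $\mathbf w^*$ for its minimizer and $f^*=f(\mathbf w^*)$. A point is $\varepsilon$-accurate if its value is at most $f^*+\varepsilon$.

Chang et al. (2008) minimize (1) one coordinate at a time. Each update is a generalized Newton step, shortened if necessary by a line search. Their main theorem gives an $\varepsilon$-accurate point within

$$O\left(nC^3P^6(\#\text{nz})^3\log(1/\varepsilon)\right) \tag{2}$$

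passes over the features, where #nz counts the nonzero entries of the data and $P$ bounds their size.

Sharp rates have since been found for other forms of coordinate descent. Sun and Ye (2021) treat cyclic exact minimization of quadratics, and Li and Sun (2026) treat random permutations with fixed step sizes. Neither result applies to the method of Chang et al. Its step depends discontinuously on the current point, and may overshoot so far that the function hardly decreases. Whether this can happen at every pass determines the complexity of the method. We show that it can, and obtain three results.

1. The bound (2) can be replaced by $O\left((1+CP^2\#\text{nz})^2\log(1/\varepsilon)\right)$, whatever order is used in each pass.
2. The new bound is attained for every number of features $n\ge7$. So is its dependence on the constant in the line search test.
3. An Armijo test, or independent sampling of coordinates, lowers the exponent of $C$ from two to one.

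The first result is a short refinement of a standard argument. The main new ingredients are the construction behind the second, and a lemma on consecutive Newton steps behind the third.

Section 2 states the algorithm and its exact complexity. Section 3 considers variants, and Section 4 compares our results with earlier analyses. Section 5 explains the worst-case example, and Section 6 concludes. Proofs are collected in Appendix A.

**Notation** Let $X$ be the matrix with rows $\mathbf x_j^T$. Let $P$ be an upper bound on all $|x_{ji}|$, and $N$ an upper bound on #nz. We set $S=CP^2N$ and

$$H_i=1+2C\sum_jx_{ji}^2,\quad H=\max_iH_i,\quad K=1+2C\|X\|_2^2,\quad T=1+2C\|X\|_F^2 .$$

Then $H\le K\le T\le1+2S$, and $K$ bounds the condition number of $f$. The largest number of nonzeros in one instance is $\omega\le n$. Instance $j$ is *active* at $\mathbf w$ if $b_j(\mathbf w)>0$.

## 2. Complexity of Solving Linear SVM by Coordinate Descent

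At the current point $\mathbf w$, put $D_i(z)=f(\mathbf w+z\mathbf e_i)$. The generalized second derivative (Mangasarian, 2002) is

$$D_i''(0)=1+2C\sum_{j\text{ active at }\mathbf w}x_{ji}^2\ \in[1,H_i].$$

A step $z$ is accepted if it passes the test of Grippo and Sciandrone (1999):

$$D_i(z)-D_i(0)\le-\sigma z^2. \tag{3}$$

**Algorithm 1** The method of Chang et al. (2008)

1. Choose $\mathbf w^0$, $\sigma\in(0,1/2)$ and $\beta\in(0,1)$.
2. For $k=0,1,\dots$, obtain $\mathbf w^{k+1}$ from $\mathbf w^k$ by visiting every coordinate $i$ once:
   - (a) Compute $d=-D_i'(0)/D_i''(0)$.
   - (b) Add to $w_i$ the first $z$ among $d,\beta d,\beta^2d,\dots$ that satisfies (3).

We call one pass an *iteration* and one coordinate update a *step*. The default order is $1,\dots,n$. Our first theorem strengthens Theorems 2 and 3 of Chang et al.

**Theorem 1** *For any initial point and any order of the coordinates in each iteration, Algorithm 1 satisfies*

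$$f(\mathbf w^{k+1})-f^*\le(1-\mu)\left(f(\mathbf w^k)-f^*\right) \tag{4}$$

*for all $k$, with*

$$\mu^{-1}=\frac{2KT}{\sigma}+\frac{2H}{\beta}.$$

See Appendix A.1 for the proof. If all instances have unit length, as is common for documents, then $T=1+2Cl$. In that case $O((1+Cl)^2\log(1/\varepsilon))$ iterations suffice, regardless of $n$ and #nz.

The next theorem shows that the square cannot be removed.

**Theorem 2** *There is an absolute constant $c_0\ge3$ with the following property. Let $\sigma\in(0,1/2)$, $n\ge7$, $N\ge259$, and let $C,P>0$ satisfy $S=CP^2N\ge c_0$. Then there is a data set with $n$ features, at most $N$ nonzeros and $|x_{ji}|\le P$ on which Algorithm 1, with the default order, $\mathbf w^0=\mathbf 0$ and any $\beta$, satisfies*

$$f(\mathbf w^k)-f^*\ge\frac1{P^2}\exp\left(-\frac{c_0\sigma k}{S^2}\right)\quad\text{for all }k\ge0 .$$

*Every step of this run is a full Newton step.*

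Appendix A.2 contains the proof. At most $N$ instances are nonzero, so $f(\mathbf 0)-f^*\le CN=S/P^2$. The two theorems therefore give the following.

**Corollary 3** *Let $n\ge7$, $N\ge259$, $S\ge\max(c_0,1/\beta)$ and $P^2\varepsilon\le1/S$. Over all data sets with $n$ features, at most $N$ nonzeros and $|x_{ji}|\le P$, the largest number of iterations that Algorithm 1 needs to reach an $\varepsilon$-accurate point from $\mathbf 0$ in the default order is*

$$\Theta\left(\frac{C^2P^4N^2}{\sigma}\log\frac1{P^2\varepsilon}\right).$$

*The implied constants are absolute.*

## 3. Implementation Choices

We now examine how the line search and the order of the coordinates affect this complexity.

### 3.1 The Line Search Test

Chang et al. observe that the full Newton step is almost always accepted, so one might omit the line search. This is unsafe. The seven-feature construction in Appendix A.2 remains valid for $\sigma=0$. It then gives data on which full Newton steps from $\mathbf 0$ enter a cycle with $f-f^*\ge2$.

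A stronger test does help. Consider the Armijo condition

$$D_i(z)-D_i(0)\le\sigma D_i'(0)z, \tag{5}$$

of the kind used for coordinate descent by Tseng and Yun (2009) and Yuan et al. (2010). It is no more expensive to check than (3).

**Theorem 4** *Allow any initial point and any order in each iteration.*

*(a) If Algorithm 1 uses (5) in place of (3), then (4) holds for all $k$ with $\mu^{-1}=(2\omega T+H/\beta)/\sigma$.*

*(b) Fix the data and keep the test (3). For all but finitely many $C$, every run has an index $k_0$ such that, for $k\ge k_0$, all steps are full Newton steps and (4) holds with $\mu^{-1}=4\omega T+2H/\beta$.*

We prove this in Appendix A.3. Part (b) shows that the rate in Theorem 2 can persist forever only for exceptional $C$. It gives no bound on $k_0$.

### 3.2 Permuting the Coordinates Once

Shuffling the features once before training does not improve the order of the worst case. The example in Theorem 2 has seven nonzero features, and with probability $1/7!$ the shuffle preserves their relative order. The worst-case expected number of iterations is thus still given by Corollary 3.

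### 3.3 The Online Variant

In their online algorithm, Chang et al. draw $i$ uniformly and independently at each step, and then apply (a) and (b) of Algorithm 1. They show that $O(nl^2C^3P^6(\#\text{nz})\log\frac1{\delta\varepsilon})$ steps give an $\varepsilon$-accurate point with probability $1-\delta$. For the same algorithm we obtain a bound linear in $C$.

**Theorem 5** *Let $\mathbf w^k$ be the point after $k$ online steps with the test (3). Then*

$$E f(\mathbf w^{k+4})-f^*\le(1-\mu)\left(Ef(\mathbf w^k)-f^*\right),\qquad \mu^{-1}=\min\left\{\frac{137n^4H}{\beta},\ \frac{nH}{\beta}+\frac{nH^2}{2\sigma}\right\}.$$

The proof appears in Appendix A.4. By Markov's inequality, $O(\min\{n^4H,nH^2\}\log\frac1{\delta\varepsilon})$ steps suffice, where $H\le1+2CP^2l$. On the seven-feature examples, the same step rule therefore needs order $C^2\log(1/\varepsilon)$ steps in cyclic order, but only $O(C\log(C/\varepsilon))$ under sampling.

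## 4. Related Analyses

### 4.1 Fixed Steps and Exact Minimization

For cyclic steps $-D_i'(0)/H_i$, Beck and Tetruashvili (2013) obtain $\mu^{-1}=O(H(1+nK^2/\min_iH_i^2))$. That method is invariant under scaling of the coordinates (see Kamri et al., 2025), so their result also gives $\mu^{-1}=O(n^3H)$. Sun and Hong (2015) and Li et al. (2018) improve the dependence on $n$ for quadratics.

For quadratics with equal diagonal entries, Sun and Ye (2021) show that the worst-case $\mu^{-1}$ is of the order of $n$ times the condition number. Their hard Hessian is proportional to $I+4CP^2\mathbf 1\mathbf 1^T$ with $C$ large. This is the Hessian of (1) near the optimum when the instance $P\mathbf 1$ occurs once with each label. Hence the order $\omega T$ in Theorem 4 is attained when $\omega=n$.

With fixed steps, $O(H\log(1/\varepsilon))$ passes suffice in expectation under independent sampling (Nesterov, 2012; Richtárik and Takáč, 2014) and under random permutations (Li and Sun, 2026).

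For fixed $n$, all of these methods have complexity linear in the condition number, and the gap between cyclic and random order is a function of $n$. Theorems 2 and 5 give a different kind of gap, which is unbounded at $n=7$.

### 4.2 Methods with Sufficient Decrease

A standard way to prove linear convergence combines a test such as (3) with a bound on the gradient in terms of the step (Luo and Tseng, 1993; Attouch et al., 2013). Wang and Lin (2014) apply it to the SVM dual, and Gladin and Ibodova (2026) sharpen their rate. Applied to Algorithm 1 with the Lipschitz constant $K$ for each partial derivative, this argument gives $\mu^{-1}=O(nK^2)$.

Our proof of Theorem 1 follows the same scheme. It uses a separate Lipschitz estimate for each partial derivative, as do Song and Diakonikolas (2023) and Cai et al. (2023), and arrives at $KT\le nK^2$. We know of no earlier lower bound showing that the quadratic dependence is necessary for this algorithm.

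## 5. A Worst-case Example

In the example, five coordinates of $\mathbf w-\mathbf w^*$ stay close to a multiple of $\mathbf 1+\delta\boldsymbol\xi_t$. Here $\delta$ is of order $1/C$, and $\boldsymbol\xi_t$ runs through a cycle of ten vertices of the cube $\{-1,1\}^5$. A path around a cube also occurs in the nonconvex example of Powell (1973). Our function is strongly convex, and the motion is sustained by overshooting.

Three instances belong to each vertex $\boldsymbol\xi_t$. Table 1 lists their approximate values.

| | $\boldsymbol\xi_{t-1}$ | $\boldsymbol\xi_t$ | $\boldsymbol\xi_{t+1}$ | $\boldsymbol\xi_{t+2}$ |
|---|---|---|---|---|
| first instance | $-5$ | $25$ | $5$ | $-5$ |
| second instance | $-3$ | $3$ | $-3$ | $-3$ |
| third instance | $-4$ | $4$ | $-4$ | $-4$ |

Table 1: Approximate values of $b_j/\delta$. They are negative at the other six vertices.

Four of these thirty instances are active at each vertex. One step changes their values from $(25,5,3,4)$ to $(5,-5,-3,-4)$. The new vector is orthogonal to the change $(-20,-10,-6,-8)$, so this is a Newton step. The instances that become active then restore the loss to its previous value.

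We perturb the table so that each step lowers $f$ by only about $\frac54\sigma z^2$. The test (3) accepts such a step, and the error shrinks by a relative amount of order $\sigma\delta^2$. Two more features supply a common offset and lead the algorithm from $\mathbf 0$ onto this path.

## 6. Discussion and Conclusions

We have determined the worst-case complexity of Algorithm 1 up to absolute constants, and shown that a small change to its test makes the dependence on $C$ linear. The hard data are finely tuned to $C$ and $\sigma$, and we have not computed $c_0$. The lower bound thus does not conflict with the good performance that Chang et al. report.

Two questions remain open. With a fresh random permutation in every iteration, Theorem 1 applies, but we do not know whether the expected complexity is linear in $C$. We also do not know whether the factor $n^4$ in Theorem 5 can be reduced to $n$.

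## Appendix A. Proofs

We use two standard inequalities. They follow from strong convexity and from the $H_i$-Lipschitz continuity of $D_i'$:

$$f(\mathbf w)-f^*\le\tfrac12\|\nabla f(\mathbf w)\|^2,\qquad D_i(z)-D_i(0)\le D_i'(0)z+\tfrac12H_iz^2. \tag{6}$$

**Lemma 6** *Let $g=D_i'(0)$. Under either test, (3) or (5), a trial step of length at most $|g|/H_i$ is accepted, and the accepted step $z$ satisfies $|z|\ge\beta|g|/H_i$. Under (3),*

$$g^2\le\left(2H/\beta+H^2/\sigma\right)\left(D_i(0)-D_i(z)\right). \tag{7}$$

**Proof** If a trial step has $|z|\le|g|/H_i$, then (6) gives

$$D_i(0)-D_i(z)\ge|gz|/2\ge z^2/2,$$

so both tests hold. The first trial has length at least $|g|/H_i$, and the lower bound on $|z|$ follows.

If the accepted step has $|z|\le|g|/H_i$, the decrease is at least $|gz|/2\ge\beta g^2/(2H)$. Otherwise (3) gives a decrease of at least $\sigma g^2/H^2$. ■

Now fix iteration $k$. Let $\mathbf v^i$ be the point at which coordinate $i$ is visited, let $g_i=\nabla_if(\mathbf v^i)$, and let $z_i$ be the step taken there. With $\mathbf b=(b_1,\dots,b_l)$, put

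$$W=C\max_i\|\mathbf b(\mathbf v^i)_+-\mathbf b(\mathbf w^k)_+\|^2,\qquad \Delta=f(\mathbf w^k)-f(\mathbf w^{k+1}).$$

**Lemma 7** *We have $f(\mathbf w^k)-f^*\le\sum_ig_i^2+2TW$.*

**Proof** The points $\mathbf v^i$ and $\mathbf w^k$ have the same $i$th component. Hence

$$\nabla_if(\mathbf w^k)-g_i=2C\sum_jy_jx_{ji}\left(b_j(\mathbf v^i)_+-b_j(\mathbf w^k)_+\right).$$

By the Cauchy–Schwarz inequality, $\sum_i(\nabla_if(\mathbf w^k)-g_i)^2\le4C\|X\|_F^2W\le2TW$. Now use (6) and $\frac12(a+b)^2\le a^2+b^2$. ■

### A.1 Proof of Theorem 1 (Upper Bound)

Each coordinate changes once, so (3) gives

$$\|\mathbf v^i-\mathbf w^k\|^2\le\sum_mz_m^2\le\Delta/\sigma .$$

Since $r\mapsto r_+$ is 1-Lipschitz, $W\le C\|X\|_2^2\Delta/\sigma\le K\Delta/(2\sigma)$. Summing (7) over the coordinates and applying Lemma 7, we get

$$f(\mathbf w^k)-f^*\le\left(\frac{2H}\beta+\frac{H^2}\sigma+\frac{KT}\sigma\right)\Delta .$$

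As $H^2\le KT$, this proves (4). ■

### A.2 Proof of Theorem 2 (Lower Bound)

Every affine function with value 1 at the origin is $b_j$ for some instance, so we specify instances by these functions. We first build a data set with 7 features and 37 instances for

$$\kappa:=2C=\frac1{\theta\delta},$$

where $\theta,\delta>0$ are small. Constants in $O(\cdot)$ are absolute. In particular, they are uniform in $\sigma\in[0,1/2)$.

**Step 1: Thirty vectors.** Number the components of $R^5$ by $0,\dots,4$. Let $\boldsymbol\xi_0=(1,-1,1,-1,1)$, and obtain $\boldsymbol\xi_{t+1}$ from $\boldsymbol\xi_t$ by changing the sign of component $t\bmod5$. Then $\boldsymbol\xi_{t+5}=-\boldsymbol\xi_t$, so these indices can be read modulo 10. Moreover,

$$\boldsymbol\xi_{t-2}-\boldsymbol\xi_{t-1}+\boldsymbol\xi_t-\boldsymbol\xi_{t+1}+\boldsymbol\xi_{t+2}=(-1)^t\mathbf 1. \tag{8}$$

This is checked directly for $t=2$, and the left sides for $t$ and $t+1$ sum to zero.

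Any five consecutive $\boldsymbol\xi$'s span all the $\boldsymbol\xi$'s. Their differences include multiples of all unit vectors, so they span $R^5$. By (8), $\boldsymbol\xi_{t-1},\dots,\boldsymbol\xi_{t+2},\mathbf 1$ is also a basis.

For $j=(t,m)$ with $t\in\mathbb Z/10\mathbb Z$ and $m\in\{1,2,3\}$, take a parameter $s_{t,m}$. Define $\mathbf a_j\in R^5$ by $\mathbf a_j^T\mathbf 1=0$ and

$$\left(R_j(t-1),R_j(t),R_j(t+1),R_j(t+2)\right)=\begin{cases}s_{t,1}\,(-1,5,1,-1)&m=1,\\ s_{t,m}(-1,1,-1,-1)&m=2,3,\end{cases}$$

where $R_j(\tau)=\mathbf a_j^T\boldsymbol\xi_\tau-37$. The vector $\mathbf a_j$ is an affine function of $\mathbf s\in R^{30}$.

Let $\bar{\mathbf s}$ have $(s_{t,1},s_{t,2},s_{t,3})=(5,3,4)$ for every $t$. At $\bar{\mathbf s}$, the other six values of $R_j$ are negative:

- For $\tau=t-1,\dots,t+2$, we have $R_j(\tau+5)=-74-R_j(\tau)<0$.
- By (8), $\mathbf a_j^T\boldsymbol\xi_{t-2}$ equals $-20,-6,-8$ for $m=1,2,3$. Hence $R_j(t-2)$ and $R_j(t+3)$ are at most $-17$.

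Fix a closed ball $\mathcal U$ around $\bar{\mathbf s}$ on which all $|R_j(t)|\ge1$. For $\mathbf s\in\mathcal U$, the set of $j$ with $R_j(t)>0$ is

$$J_t=\{(t,1),(t,2),(t,3),(t-1,1)\}.$$

Define

$$\begin{aligned}
A_t&=\sum_{j\in J_t}\left(R_j(t)-R_j(t+1)\right)R_j(t+1)=4s_{t,1}^2-2s_{t-1,1}^2-2s_{t,2}^2-2s_{t,3}^2,\\
L_t&=\sum_{j\in J_t}R_j(t)^2=25s_{t,1}^2+s_{t-1,1}^2+s_{t,2}^2+s_{t,3}^2,\\
M_t&=\sum_{j\in J_t}R_j(t)=5s_{t,1}+s_{t-1,1}+s_{t,2}+s_{t,3}.
\end{aligned}$$

At $\bar{\mathbf s}$ these equal $0$, $675$ and $37$.

The derivative of $\mathbf s\mapsto(A_t,L_t,M_t)_t\in R^{30}$ at $\bar{\mathbf s}$ is invertible. Indeed, $L_t+A_t/2=27s_{t,1}^2$, so a vector $\dot{\mathbf s}$ in its kernel has $\dot s_{t,1}=0$ for all $t$. Then $6\dot s_{t,2}+8\dot s_{t,3}=0$ and $\dot s_{t,2}+\dot s_{t,3}=0$, which gives $\dot{\mathbf s}=\mathbf 0$. Consequently

$$\Phi_0(\mathbf s)=(A_0,\dots,A_9,\ L_1-L_0,\dots,L_9-L_0,\ M_0-37,\ M_5-37)\in R^{21}$$

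vanishes at $\bar{\mathbf s}$ and has a surjective derivative there.

**Step 2: The intended path and the data.** Let $\rho=\exp(-5\sigma\delta^2)$. For $t=5k+i$ with $k\ge0$ and $0\le i\le4$, define $\zeta_t\in R$ and $\mathbf u_t\in R^5$ by

$$\zeta_t=37\delta\rho^k,\qquad(\mathbf u_t)_r=\begin{cases}\rho^{k+1}(1+\delta(\boldsymbol\xi_t)_r)&r<i,\\ \rho^k(1+\delta(\boldsymbol\xi_t)_r)&r\ge i.\end{cases}$$

Thus $\mathbf u_{t+1}$ and $\mathbf u_t$ differ only in component $i$, and

$$(\zeta_{t+10},\mathbf u_{t+10})=\rho^2(\zeta_t,\mathbf u_t). \tag{9}$$

Write $\mathbf w=(p,q,\mathbf v)\in R\times R\times R^5$. We use the shifted variables $\zeta=p-1$ and $\mathbf u=\mathbf v+\mathbf u_0$. Let $\mathbf c=(1,-\mathbf u_0)\in R^6$, and let $\nu$ be the smaller root of

$$\kappa\nu(1-\nu\|\mathbf c\|^2)=1 .$$

This root exists for small $\theta\delta$, and $0<\nu\le2/\kappa$. The instances are:

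- (i) $b_j=\mathbf a_j^T\mathbf u-\eta_j\zeta$ for the thirty indices $j$, where $\eta_j=1-\mathbf a_j^T\mathbf u_0=1+O(\delta)$;
- (ii) three copies of $1-p/2$ and one of $1+p/2$;
- (iii) $1-\nu\,\mathbf c^T(p,\mathbf v)$;
- (iv) $1-q/2$;
- (v) $1-\alpha p-q$, where $|\alpha|\le1/100$ is chosen in Step 4.

Each has value 1 at $\mathbf w=\mathbf 0$. All coefficients are bounded by an absolute constant $P_0\ge1$.

Let $\Omega$ be the open convex set on which (ii)–(iv) are positive and (v) is negative. For small $\delta$, it contains every point with $1\le p\le1+37\delta$, $1.1\le q<2$ and $\|\mathbf u\|\le3$.

The squares of (ii) sum to $3+\zeta^2$. By the choice of $\nu$, the quadratic $\frac12\|(p,\mathbf v)\|^2+\frac\kappa2(1-\nu\mathbf c^T(p,\mathbf v))^2$ is minimized at $\mathbf c$. Its Hessian is $Q=I+\kappa\nu^2\mathbf c\mathbf c^T=I+O(\theta\delta)$. Therefore, on $\Omega$,

$$f(\mathbf w)=\text{const}+\tfrac12(1+\kappa/4)(q-q^*)^2+F(\zeta,\mathbf u),\qquad q^*=\frac{2\kappa}{\kappa+4}, \tag{10}$$

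where

$$F(\zeta,\mathbf u)=\tfrac12(\zeta,\mathbf u)^TQ(\zeta,\mathbf u)+\frac\kappa2\Big(\zeta^2+\sum_j(\mathbf a_j^T\mathbf u-\eta_j\zeta)_+^2\Big).$$

The function $F$ is nonnegative and positively homogeneous of degree two, and it does not depend on $\alpha$. The point with $\zeta=0$, $q=q^*$, $\mathbf u=\mathbf 0$ lies in $\Omega$ and minimizes (10). By convexity it is $\mathbf w^*$.

**Step 3: Choice of $\mathbf s$.** For $0\le t,t'\le10$ we have $\mathbf u_t=\mathbf 1+\delta\boldsymbol\xi_t+O(\delta^2)$ and $\zeta_{t'}=37\delta+O(\delta^2)$. Since $\mathbf a_j^T\mathbf 1=0$, the instances in (i) satisfy

$$b_j(\zeta_{t'},\mathbf u_t)=\delta\left(R_j(t)+O(\delta)\right), \tag{11}$$

uniformly on $\mathcal U$. For small $\delta$, those active at $(\zeta_{t'},\mathbf u_t)$ are exactly the ones in $J_t$.

Let $F^{[t]}$ be the quadratic form that agrees with $F$ where the active set is $J_t$, and put $F_t=F(\zeta_t,\mathbf u_t)$. We impose 21 equations on $\mathbf s$:

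$$\partial_{u_i}F^{[t]}(\zeta_t,\mathbf u_{t+1})=0,\qquad t=0,\dots,9,\quad i=t\bmod5, \tag{12}$$

$$F_t-\exp(-2\sigma\delta^2t)F_0=0,\qquad t=1,\dots,9, \tag{13}$$

$$\partial_\zeta F^{[t]}(\zeta_t,\mathbf u_t)=0,\qquad t=0,5. \tag{14}$$

We have $\kappa\delta=1/\theta$ and $R_j(t)-R_j(t+1)=2(\boldsymbol\xi_t)_i(\mathbf a_j)_i$. Together with (11), these give

$$\begin{aligned}
2(\boldsymbol\xi_t)_i\,\theta\,\partial_{u_i}F^{[t]}(\zeta_t,\mathbf u_{t+1})&=A_t+O(\theta+\delta),\\
F_t&=\frac52+O(\delta)+\frac\delta{2\theta}\left(37^2+L_t+O(\delta)\right),\\
-\theta\,\partial_\zeta F^{[t]}(\zeta_t,\mathbf u_t)&=M_t-37+O(\theta+\delta).
\end{aligned} \tag{15}$$

Multiply (12), (13) and (14) by $2(\boldsymbol\xi_t)_i\theta$, $2\theta/\delta$ and $-\theta$, respectively. The system becomes $\Phi(\mathbf s)=\mathbf 0$, where $\Phi$ is continuous and $\|\Phi-\Phi_0\|=O(\theta+\delta)$ on $\mathcal U$.

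Let $G$ be a right inverse of $\Phi_0'(\bar{\mathbf s})$. Choose $r_0>0$ so that $\|\mathbf y\|\le r_0$ implies

$$\bar{\mathbf s}+G\mathbf y\in\mathcal U\quad\text{and}\quad\|\Phi_0(\bar{\mathbf s}+G\mathbf y)-\mathbf y\|\le r_0/2 .$$

If $\theta+\delta$ is below an absolute constant, then $\|\Phi-\Phi_0\|\le r_0/2$ on $\mathcal U$. The map $\mathbf y\mapsto\mathbf y-\Phi(\bar{\mathbf s}+G\mathbf y)$ then sends the ball $\|\mathbf y\|\le r_0$ into itself. Brouwer's theorem gives a fixed point, and hence a solution $\mathbf s\in\mathcal U$ of (12)–(14).

From now on, $\theta$ is a fixed, sufficiently small absolute constant, $\delta$ is sufficiently small, and $\mathbf s$ is such a solution. By (9) and homogeneity, the description of the active sets extends to $(\zeta_t,\mathbf u_t)$ and $(\zeta_t,\mathbf u_{t+1})$ for all $t\ge0$. Likewise, (12) holds for all $t$, and (14) for all multiples of 5. Since $\rho^4=\exp(-20\sigma\delta^2)$, equation (13) also holds for all $t$.

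**Step 4: The first two steps.** All instances are active at $\mathbf w^0=\mathbf 0$. The Newton step in $p$ is therefore

$$d=\frac{\sum_j\eta_j+1+\nu+\alpha}{1/\kappa+\sum_j\eta_j^2+1+\nu^2+\alpha^2}=\frac{31+\alpha+O(\delta)}{31+\alpha^2+O(\delta)}.$$

For small $\delta$, this is below $1$ at $\alpha=-1/100$ and above $1+37\delta$ at $\alpha=1/100$. By continuity we can choose $\alpha$ with $d=1+37\delta$. Since $D_1''(0)=H_1$, Lemma 6 shows that the step is accepted. It gives $\zeta=\zeta_0$.

Both instances involving $q$ are still active, so the Newton step in $q$ is accepted for the same reason. It gives

$$q=\frac{3/2-\alpha p}{1/\kappa+5/4}\in(1.1,1.3).$$

The current point now lies in $\Omega$ and has $(\zeta,\mathbf u)=(\zeta_0,\mathbf u_0)$.

**Step 5: All later steps.** A Newton step moves to the minimizer, along the coordinate line, of the quadratic defined by the current active set. We show by induction that the run follows the intended path. All points named below lie in $\Omega$, so (10) applies.

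*Steps in $q$.* The next one moves $q$ to $q^*$, and all later ones are zero. Each stays in one quadratic piece, so its decrease is $\frac12D_2''(0)z^2\ge\sigma z^2$ and it is accepted.

*Steps in $p$.* Iteration $k\ge1$ begins at $(\zeta_{t-1},\mathbf u_t)$ with $t=5k$. By (14), the Newton step leads to $(\zeta_t,\mathbf u_t)$. Both ends have the same active set, so this step is also accepted. For $t=5,10$, its length is $O(\sigma\delta^3)$ and the curvature is $O(1/\delta)$. Its decrease is thus $O(\sigma^2\delta^5)$.

*Steps in $\mathbf v$.* By (12), the Newton step from $(\zeta_t,\mathbf u_t)$ in component $t\bmod5$ leads to $(\zeta_t,\mathbf u_{t+1})$. By homogeneity, it suffices to check (3) for $0\le t\le9$. There $z^2=\delta^2(4+O(\delta))$, and $F_t=5/2+O(\delta)$ by (15).

The value $F(\zeta_t,\mathbf u_{t+1})$ equals $F_{t+1}$ unless $t=4$ or $9$. In those two cases it exceeds $F_{t+1}$ by the decrease of the following step in $p$. Hence (13) gives

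$$F(\zeta_t,\mathbf u_t)-F(\zeta_t,\mathbf u_{t+1})=\left(1-e^{-2\sigma\delta^2}\right)F_t-O(\sigma^2\delta^5)=\sigma\delta^2(5+O(\delta))\ge\sigma z^2 .$$

The step is accepted, which completes the induction.

Thus $\mathbf w^k$ has $\mathbf u=\mathbf u_{5k}$ for every $k\ge0$. By strong convexity,

$$f(\mathbf w^k)-f^*\ge\tfrac12\|\mathbf u_{5k}\|^2\ge2\rho^{2k}=2\exp\left(-\frac{10\sigma k}{(2\theta C)^2}\right). \tag{16}$$

Because $\delta=1/(2\theta C)$, the construction works for every $C$ above an absolute constant.

**Step 6: General parameters.** Given $C,P,N,n$, put

$$\gamma=P/P_0,\qquad m=\lfloor N/259\rfloor,\qquad\tilde C=Cm\gamma^2\ge\frac{S}{518P_0^2}.$$

If $c_0$ is large enough, the construction is available for $\tilde C$. Call its objective $\tilde f$. Its data have at most $7\cdot37=259$ nonzeros.

Multiply each instance by $\gamma$, repeat it $m$ times, and append $n-7$ zero features. The resulting data satisfy the required bounds, and the appended coordinates stay at zero. On the first seven coordinates, $f(\mathbf w)=\gamma^{-2}\tilde f(\gamma\mathbf w)$. The Newton step and the test (3) both commute with this scaling, so $\gamma\mathbf w^k$ is the run for $\tilde f$. The theorem now follows from (16) and $\gamma^{-2}\ge P^{-2}$, after enlarging $c_0$. ■

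### A.3 Proof of Theorem 4 (Armijo Test and Nondegenerate Problems)

For real $r,s$ we have $s_+^2-r_+^2-2r_+(s-r)\ge(s_+-r_+)^2$. Under either test, the step from $\mathbf v=\mathbf v^i$ to $\mathbf v'=\mathbf v+z_i\mathbf e_i$ therefore satisfies

$$C\|\mathbf b(\mathbf v')_+-\mathbf b(\mathbf v)_+\|^2\le f(\mathbf v')-f(\mathbf v)-g_iz_i\le|g_iz_i|.$$

Each $b_j$ changes in at most $\omega$ steps of an iteration. Applying the Cauchy–Schwarz inequality for each $j$ gives $W\le\omega\sum_i|g_iz_i|$. Lemma 6 gives $g_i^2\le(H/\beta)|g_iz_i|$. By Lemma 7,

$$f(\mathbf w^k)-f^*\le(H/\beta+2\omega T)\sum_i|g_iz_i|. \tag{17}$$

Under (5) the sum is at most $\Delta/\sigma$, which proves (a).

For (b), let $J$ be the active set at $\mathbf w^*$, and let $X_J,\mathbf y_J$ be the corresponding rows and labels. The optimality condition gives

$$\mathbf w^*=2C(I+2CX_J^TX_J)^{-1}X_J^T\mathbf y_J .$$

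For each pair $(J,j)$, the value of $b_j$ at the right side is a rational function of $C$ that equals 1 at $C=0$. It has finitely many zeros, and there are finitely many pairs. So, apart from finitely many $C$, no $b_j(\mathbf w^*)$ vanishes and $f$ is quadratic on a ball around $\mathbf w^*$.

By Theorem 1 and the monotone decrease of $f$, all intermediate points converge to $\mathbf w^*$. The Newton steps satisfy $|d|\le|g_i|\to0$. Eventually each of them stays in the ball, decreases $f$ by $|g_id|/2\ge d^2/2$, and is accepted. The sum in (17) then equals $2\Delta$. ■

### A.4 Proof of Theorem 5 (Online Variant)

Call a step $z$ *wasteful* if it decreases $f$ by less than $|D_i'(0)z|/24$.

**Lemma 8** *Four consecutive steps on the same coordinate cannot all be wasteful.*

**Proof** Let $D$ be the restriction of $f$ to the coordinate line. Each instance with $x_{ji}\ne0$ is active on an open half-line with some endpoint $\tau_j$. On that half-line it adds the weight $c_j=2Cx_{ji}^2$ to $D''$.

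Suppose that the four steps through the points $t_0,\dots,t_4$ are all wasteful. In this proof, write

$$z_k=|t_{k+1}-t_k|>0,\qquad g_k=|D'(t_k)|,\qquad h_k=D''(t_k).$$

No step is longer than the Newton step, so $h_kz_k\le g_k$.

*Each step crosses the minimizer.* Fix $k$ and drop the index. After a shift and a reflection, the step goes from $0$ to $z>0$, and $D'(0)=-g$. For $t\ge0$ write

$$D'(t)=-g+U(t)+V(t),$$

where $V$ is the contribution of the instances that are inactive at $0$. Then $U(0)=V(0)=0$, the function $V$ is convex, and $0\le U'\le h\le g/z$. Thus $\int_0^zV\le zV(z)/2$. Also $U(t)\le\min(gt/z,U(z))$, so

$$\int_0^zU\le z\left(U(z)-\frac{U(z)^2}{2g}\right)\le z\left(\frac{U(z)}2+\frac g8\right).$$

It follows that

$$-\frac{gz}{24}<\int_0^zD'\le z\left(\frac{D'(z)}2-\frac{3g}8\right),$$

that is, $D'(z)>2g/3$. Hence every step crosses the minimizer of $D$, and

$$g_{k+1}\ge\tfrac23g_k. \tag{18}$$

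This argument used only that step $k$ is wasteful.

*The steps shrink slowly.* The values $D(t_k)$ strictly decrease, so $t_{k+2}$ lies strictly between $t_k$ and the minimizer. For $k=0,1,2$, put $d_k=|t_{k+2}-t_k|=z_k-z_{k+1}>0$. By convexity and (18),

$$g_{k+2}d_k\le D(t_k)-D(t_{k+2})\le\frac{g_kz_k+g_{k+1}z_{k+1}}{24}\le\frac{9/4+3/2}{24}\,g_{k+2}z_k .$$

Therefore

$$d_k\le z_k/6. \tag{19}$$

*Changes of the active set.* An instance *leaves* in step $k$ if it is active at $t_k$ but not at $t_{k+1}$. It *enters* if it is active at $t_{k+1}$ but not at $t_k$. Let $B_k$ be one plus the total weight of the instances active at both points, and put

$$\Lambda_k=\sum_{j\text{ leaves}}c_j|t_{k+1}-\tau_j|,\qquad\Gamma_k=\sum_{j\text{ enters}}c_j|t_k-\tau_j|.$$

Integrating $D''$ over step $k$ gives

$$g_k+g_{k+1}=(h_k+h_{k+1}-B_k)z_k-\Lambda_k-\Gamma_k. \tag{20}$$

Using $g_k\ge h_kz_k$ and $g_{k+1}\ge h_{k+1}z_{k+1}$, we obtain

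$$B_kz_k+\Lambda_k+\Gamma_k\le h_{k+1}d_k,\qquad k=0,1,2.$$

An instance that leaves in step $k+1$ entered in step $k$ and has $|t_k-\tau_j|\ge d_k$. So $\Gamma_k\ge d_k(h_{k+1}-B_{k+1})$, and

$$B_kz_k+\Lambda_k\le d_kB_{k+1},\qquad k=0,1,2. \tag{21}$$

An instance that leaves in step 2 also leaves in step 0 and has $|t_1-\tau_j|\ge d_1$. With (21) for $k=0$ and $k=1$, this gives

$$d_1(h_2-B_2)\le\Lambda_0\le d_0B_1\le\frac{d_0d_1B_2}{z_1}.$$

By (19), $d_0/z_1\le1/5$. Hence $h_2-B_2\le B_2/5$.

Finally, (21) gives $B_2z_2\le h_3d_2$. Equation (20) for $k=2$, with $g_3\ge h_3z_3$, then gives

$$g_2\le(h_2-B_2)z_2+h_3d_2\le\tfrac65h_3d_2 .$$

Since $t_3$ lies between $t_1$ and the minimizer, $g_3\le g_1$. By (18),

$$h_3z_3\le g_3\le g_1\le\tfrac32g_2\le\tfrac95h_3d_2 .$$

But (19) gives $z_3=z_2-d_2\ge5d_2$, a contradiction. ■

To prove the theorem, condition on $\mathbf w^k$. For each $i$, the next four indices all equal $i$ with probability $n^{-4}$. On this event, Lemma 8 provides a first step that is not wasteful. By (18), the absolute derivative at its start is at least $(2/3)^3|\nabla_if(\mathbf w^k)|$. By Lemma 6, this step decreases $f$ by at least

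$$\frac{\beta}{24H}\left(\frac23\right)^6\nabla_if(\mathbf w^k)^2\ge\frac{\beta}{274H}\nabla_if(\mathbf w^k)^2 .$$

These $n$ events are disjoint, and no step increases $f$. By (6), the expected decrease over four steps is therefore at least

$$\frac{\beta}{137n^4H}\left(f(\mathbf w^k)-f^*\right).$$

By (6) and (7), the first step alone has expected decrease at least

$$\frac{2\left(f(\mathbf w^k)-f^*\right)}{n(2H/\beta+H^2/\sigma)}.$$

Taking the larger of the two bounds and averaging over $\mathbf w^k$ completes the proof. ■
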